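# A Short Convergence Proof for the Self-shifting Singular Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting the Hessian lets Newton's method handle convex problems whose solutions are not isolated. The S5N algorithm chooses the shift automatically, and its global and local quadratic convergence theorems were originally derived from eleven lemmas. This article replaces that development with one identity for the predicted reduction and two short arguments. The printed theorems are false for some of the parameter values they admit, so they cannot be proved verbatim. We prove their full conclusions, with no additional assumption on the objective, on a parameter range that includes the default algorithm with its own step size rule. Counterexamples show why the restrictions are needed.

## 1 INTRODUCTION

Quadratically regularized optimal transport (QROT; Blondel et al., 2018; Lorenz et al., 2021) has a convex dual objective with a non-smooth gradient and singular generalized Hessians. This motivated the article *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport*, cited below as [S5N]. Its algorithm adds $\mu_k\|g_k\|^\delta I$ to the generalized Hessian, scales the resulting direction by a step size $\eta^k\in[\tilde m,\tilde M]$, and updates $\mu_k$ by a ratio test. Its main result has two parts: global convergence (Theorem 3 there), and capture of the iterates near a solution with a quadratic rate (Theorem 4 there).

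The usual local analysis proves the rate first and deduces capture by summing the steps. This order is awkward for an adaptive shift. The rate constant depends on an upper bound for $\mu_k$, but $\mu_k$ is under control only while the iterates stay near the solution.

We reverse the order. Near a solution, the predicted reduction of a step $s$ is at least a constant times $\|g\|\|s\|$, *however large $\mu_k$ is*. This one inequality gives acceptance of the step, a bound on $\mu_k$, and capture. The rate then follows from the Newton equation.

The contributions are the following.

1. We prove global convergence for all $\delta\in[1,2]$ and arbitrary step sizes with $\tilde M\le2$. It can fail when $\tilde M>2$.
2. For the default $\delta=1$, we prove capture and show that the rate is quadratic exactly when $|1-\eta^k|=O(\operatorname{dist}(x^k,\mathcal X))$, where $\mathcal X$ is the solution set. We also prove that the step size rule of [S5N] meets this condition.
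3. As a supplement, we show that for $1<\delta<2$ capture persists, but the sharp order is $3-\delta$ rather than $2$.

## 2 THE S5N METHOD

### 2.1 GENERALIZED HESSIANS

As in [S5N], the problem is

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and continuously differentiable. The gradient $g$ is locally Lipschitz, so Clarke's generalized Jacobian $\partial g(x)$ is defined: it is the convex hull of all limits of $\nabla g(y)$ as $y\to x$ through points of differentiability. Each such $\nabla g(y)$ is symmetric positive semi-definite, and hence so is each $V\in\partial g(x)$.

We write $f^*$ for the optimal value, $\bar x$ for the projection of $x$ onto $\mathcal X$, and $N(x,r)$ for the closed Euclidean ball.

### 2.2 THE ALGORITHM

Fix $\mu_0,\kappa>0$, $0<\tilde m<\tilde M$, $\delta\in[1,2]$, and a threshold $\bar\rho\in(0,1/2)$, called $\rho_0$ in [S5N]. The defaults include $\delta=1$ and $[\tilde m,\tilde M]=[0.01,1]$.

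Put $f_k=f(x^k)$ and $g_k=g(x^k)$. Iteration $k$ picks $V_k\in\partial g(x^k)$ and $\eta^k\in[\tilde m,\tilde M]$, and forms

$$\lambda_k=\mu_k\|g_k\|^\delta,\qquad p^k=-(V_k+\lambda_kI)^{-1}g_k,\qquad s^k=\eta^kp^k.\tag{2}$$

With the model $m_k(s)=f_k+g_k^Ts+\frac12s^TV_ks$, the predicted reduction and the ratio are

$$\Delta_k=f_k-m_k(s^k),\qquad \rho_k=\frac{f_k-f(x^k+s^k)}{\Delta_k}=1-\frac{f(x^k+s^k)-m_k(s^k)}{\Delta_k}.\tag{3}$$

If $\rho_k>0$, the step is accepted and $x^{k+1}=x^k+s^k$. Otherwise $x^{k+1}=x^k$. Finally,

$$\mu_{k+1}=\begin{cases}4\mu_k,&\rho_k<\bar\rho,\\ \max\{\mu_k/2,\kappa\},&\rho_k\ge1-\bar\rho,\\ \mu_k,&\text{otherwise.}\end{cases}\tag{4}$$

In particular, $\mu_k\ge\underline\mu:=\min\{\mu_0,\kappa\}$. We stop only when $g_k=0$, since a positive tolerance merely truncates the run.

### 2.3 STEP SIZE SELECTION

Algorithm 2 of [S5N], which we call the *selection rule*, tries a fixed list $1=\eta_0>\dots>\eta_N>0$. It returns the first candidate that lowers $f$, or the best candidate if none does. For this rule we take $[\tilde m,\tilde M]=[\eta_N,1]$. Unless the rule is mentioned, step sizes below are arbitrary.

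### 2.4 CONVERGENCE ANALYSIS

The assumptions are those of [S5N].

**Assumption 1.** *The set $L(x^0)=\{x:f(x)\le f(x^0)\}$ is bounded.*

**Assumption 2.** *On $L(x^0)$, $\|g(x)\|\le\beta_1$ and $\|V\|\le\beta_2$ for every $V\in\partial g(x)$.*

**Theorem 1.** *Under Assumptions 1 and 2, let $\tilde M\le2$. Then the algorithm stops at a solution, or $f_k\to f^*$ and $\|g_k\|\to0$.*

This strengthens the original conclusion $\liminf_k\|g_k\|=0$.

**Assumption 3.** *There are $x^*\in\mathcal X$ and $c_1,r_1,L>0$ such that $N(x^*,r_1)\subset L(x^0)$ and, for all $x,y\in N(x^*,r_1)$ and $V\in\partial g(x)$,*

$$c_1\operatorname{dist}(x,\mathcal X)\le\|g(x)\|,\tag{5}$$

$$\|g(y)-g(x)-V(y-x)\|\le L\|y-x\|^2.\tag{6}$$

The original assumption also asks that $g$ be Lipschitz and strongly semi-smooth on $L(x^0)$, which we do not use. Write $d_k=\operatorname{dist}(x^k,\mathcal X)$.

**Theorem 2.** *Under Assumptions 1 to 3, let $\delta=1$ and $\tilde M<2$. There is $r>0$ such that, if $x^K\in N(x^*,r)$, the following hold for all $k\ge K$.*

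*(a) The step is accepted and $x^k\in N(x^*,r_1/2)$. Moreover, the iterates converge to a point of $\mathcal X$.*

*(b) For a constant $c$,*

$$\|g_{k+1}-(1-\eta^k)g_k\|\le c\|g_k\|^2.\tag{7}$$

*Consequently, $d_{k+1}=O(d_k^2)$ if and only if $|1-\eta^k|=O(d_k)$.*

*(c) The selection rule returns $\eta^k=1$. With this rule, or with unit steps,*

$$\operatorname{dist}(x^k+\eta^kp^k,\mathcal X)\le\tilde c\,\operatorname{dist}(x^k,\mathcal X)^2.$$

*The radius $r$ does not depend on $K$ or $\mu_K$. The constants $c,\tilde c$ depend on the run only through $\mu_K$.*

The next result treats larger exponents. Neither theorem depends on it.

**Proposition 1.** *For $1<\delta<2$, Theorem 2(a) still holds, and so do (7) and Theorem 2(c) with the exponent $2$ replaced by $3-\delta$.*

Table 1 compares the two developments.

Table 1: What replaces each part of the original proof. Lemma numbers refer to [S5N].

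| Task | Original argument | This article |
|---|---|---|
| Predicted reduction | KKT conditions and Cauchy point (Lemma 3) | Identity (8) |
| Global convergence | Lemmas 1, 2, 4, 5 | First term of (8) |
| Step length | Lemmas 6, 7 | The same estimate, (10) |
| Acceptance and bound on $\mu_k$ | Non-smooth second-order mean value theorem, semi-continuity of $\partial g$ (Lemmas 8, 9) | Second term of (8), through (11) |
| Capture | Iterated quadratic recursion, given a bound on $\mu_k$ (Lemmas 10, 11) | Inequality (11) again |

## 3 THE SPARSE OPTIMAL TRANSPORT PROBLEM

For probability vectors $\nu,\nu'$, costs $c_{ij}$, and $\gamma>0$, the QROT dual objective is

$$f(u,v)=\tfrac12\sum_{i,j}(u_i+v_j-c_{ij})_+^2-\gamma\langle\nu,u\rangle-\gamma\langle\nu',v\rangle.$$

It is constant along $(\mathbf 1,-\mathbf 1)$, so Assumption 1 fails. However, our proof of $\liminf_k\|g_k\|=0$ needs only a lower bound on $f$, uniform continuity of $g$, and Assumption 2.

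All three hold here. Weak duality bounds $f$ below. The gradient has a global Lipschitz constant $\ell$, which gives $\|V\|\le\ell$ and $\|g\|^2\le2\ell(f-\inf f)$. Thus S5N with $\tilde M\le2$ reaches every positive gradient tolerance on QROT. The local theorem has a narrower scope, because (6) forces $g$ to be differentiable near $x^*$.

## 4 RELATED WORK

**Newton-type Methods** Li et al. (2004) proved quadratic convergence of a regularized Newton method under an error bound, using eigenvalue perturbation and a line search. Ueda & Yamashita (2014) obtained global and superlinear convergence by adapting the shift instead. The step estimate (10) is known; see Zhou & Toh (2005), [S5N], and Lemma 2.1 of Lee & Wright (2026). Lee and Wright treat much more general problems with a fixed multiplier and a purpose-built line search. With a Lipschitz Hessian and a linear error bound, their Theorem 2.3 gives order $4-2\delta$ for $1\le\delta<3/2$.

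**LM-type Methods** Error-bound analysis of the Levenberg–Marquardt (LM) method goes back to Yamashita & Fukushima (2001). Fan & Yuan (2005) proved a quadratic LM rate for every $\delta\in[1,2]$. Example 3 shows that this range does not carry over to the Newton system.

**Globalization and Capture** The contradiction in our global proof is the classical trust-region one (Nocedal & Wright, 2006, Chapter 4). Our capture step is Łojasiewicz's length argument, in the discrete form of Absil et al. (2005). The closest work in strategy is Rebjock & Boumal (2024), who combine that argument with the manifold structure of the solution set to analyze adaptive cubic regularization. They also trace the failure of the unshifted Newton method to a misalignment of the gradient with the Hessian eigenspaces, which is the mechanism of Example 3.

These tools are not ours. The simplification comes from reading both theorems off (8), and from the uniformity of (11) in the shift. We know of no proof of the S5N theorems other than the original one.

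## 5 COUNTEREXAMPLES

The examples below satisfy all the assumptions of [S5N]. Their gradients are globally Lipschitz and piecewise $C^2$, and piecewise $C^2$ maps are strongly semi-smooth (Ulbrich, 2011, Proposition 2.26).

**Example 1 (long steps).** Let $f(x)=x^2/2$, $\mu_0=\kappa$, and $\tilde m<2<\tilde M$. The model is exact, so every step with $\Delta_k\ne0$ has $\rho_k=1$ and is accepted, even if it goes uphill. Then $\mu_k=\kappa$ and

$$x^{k+1}=\Big(1-\frac{\eta^k}{1+\kappa|x^k|^\delta}\Big)x^k.$$

For $t>0$ and $\omega>1$, the alternating step sizes $(1+\omega)(1+\kappa t^\delta)$ and $(1+\omega^{-1})(1+\kappa\omega^\delta t^\delta)$ produce the cycle $t,-\omega t,t,\dots$. Both lie in $[\tilde m,\tilde M]$ when $t$ is near $0$ and $\omega$ is near $1$. Hence global convergence fails.

**Example 2 (short steps).** For the same $f$, any $\delta$, and $x^0\neq0$, take $\eta^k\equiv1/2$. Then $x^k\to0$ by Theorem 1, but $x^{k+1}/x^k=1-1/(2+2\lambda_k)>1/2$. Hence the rate is not quadratic for arbitrary step sizes, even within the default interval.

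**Example 3 (larger exponents).** For $x=(u,v)\in\mathbb R^2$, let

$$f(x)=h(\|x\|)-v,\qquad h(t)=t+\tfrac12\operatorname{dist}(t,[1,3])^2.$$

Since $h$ is convex and nondecreasing on $[0,\infty)$, $f$ is convex. It is also coercive, with $\mathcal X=\{0\}\times[1,3]$.

On $N((0,2),1/2)$, write $x=tw_1$ with $w_1=(\sin\theta,\cos\theta)$, and put $w_2=(\cos\theta,-\sin\theta)$ and $G=\|g\|$. On this ball $f=t-v$ is smooth, and

$$g=(1-\cos\theta)w_1+\sin\theta\,w_2,\qquad V=w_2w_2^T/t,\qquad G^2=2(1-\cos\theta).$$

Thus $G$ is comparable to $|u|=\operatorname{dist}(x,\mathcal X)$, and (5) and (6) hold. Solving (2), and writing $u^+$ for the first coordinate of $x+p$, gives

$$p=-\frac{G^{2-\delta}}{2\mu}w_1-\frac{u}{1+t\lambda}w_2,\qquad \frac{u^+}{u}=\frac{t\lambda+G^2/2}{1+t\lambda}-\frac{G^{2-\delta}}{2\mu t}.$$

Let $1<\delta<2$, and use the selection rule from $(u_0,2)$ with $u_0\ne0$ small. By Proposition 1 and Remark 1 in Appendix A.3, all steps are unit steps, $\mu_k\le\max\{\mu_0,\kappa\}$, and the iterates stay in $N((0,2),1/4)$ and converge to a solution $\hat x$.

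Since $f=tG^2/2$ decreases, $G$ stays small. The negative term in $u^+/u$ therefore dominates, and $d_{k+1}$ is comparable to $d_k^{3-\delta}$. Assumption 3 holds at $\hat x$ with a small radius, yet $d_{k+1}/d_k^2\to\infty$. So the order in Proposition 1 is sharp.

For $\delta=2$, take $\mu=1$ and $x=(u,2)$ with $u\to0$. Then $p\to(0,-1/2)$ and $u^+/u\to-1/4$. Since $f=u^2/(t+v)$, we get $f(x+p)/f(x)\to1/12$, so the unit step is selected and accepted. Thus capture and the quadratic estimate both fail from points arbitrarily close to $(0,2)$. At this endpoint, the example excludes only constants that are uniform in the entry point. We do not settle the selection rule at $\delta=2$ with constants fitted to a single run; the printed statement is refuted there by Example 2.

These examples correspond to two errors in [S5N]. Its Lemmas 3 and 10 apply the Newton equation to $\eta^kp^k$ as if $\eta^k=1$. Its Lemma 7 uses $\|g_k\|^{1-\delta}\le\beta_1^{1-\delta}$, which is reversed for $\delta>1$.

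## 6 CONCLUSION

The predicted reduction of S5N is a sum of two terms. The first gives global convergence. The second gives acceptance and capture uniformly in the shift, after which the quadratic rate is immediate. Both guarantees therefore hold in full for the default algorithm with its selection rule, although not for every parameter choice originally allowed.

## REFERENCES

[S5N] *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport.* Manuscript.

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

M. Blondel, V. Seguy, and A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.

J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. *Computing*, 2005.

C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

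D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita. Regularized Newton methods for convex minimization problems with singular solutions. *Comput. Optim. Appl.*, 2004.

D. Lorenz, P. Manns, and C. Meyer. Quadratically regularized optimal transport. *Appl. Math. Optim.*, 2021.

J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2024 version.

K. Ueda and N. Yamashita. A regularized Newton method without line search for unconstrained optimization. *Comput. Optim. Appl.*, 2014.

M. Ulbrich. *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces.* SIAM, 2011.

N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 2001.

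G. Zhou and K.-C. Toh. Superlinear convergence of a Newton-type algorithm for monotone equations. *J. Optim. Theory Appl.*, 2005.

## A PROOFS OF THEOREMS

We drop the index $k$ when discussing a single iteration.

### A.1 A TECHNICAL LEMMA

**Lemma 1.** *At an iterate in $L(x^0)$, put $q=-g^Tp$. Then*

$$\Delta=\frac\lambda2\|s\|^2+\eta\Big(1-\frac\eta2\Big)q,\tag{8}$$

$$\frac{\|g\|^2}{\beta_2+\lambda}\le q\le\|g\|\|p\|\le\frac{\|g\|^2}{\lambda}.\tag{9}$$

*Proof.* For (8), substitute $p^TVp=q-\lambda\|p\|^2$ into $\Delta=\eta q-\frac12\eta^2p^TVp$. For (9), use Cauchy–Schwarz and the fact that the eigenvalues of $V+\lambda I$ lie in $[\lambda,\beta_2+\lambda]$. $\square$

### A.2 PROOF OF THEOREM 1

Since $\eta^k\le2$, (8) gives $\Delta_k\ge\frac12\lambda_k\|s^k\|^2>0$. So accepted steps lower $f$, and the iterates stay in the compact set $L(x^0)$.

Suppose the run is infinite and $\inf_k\|g_k\|>0$. Then $\lambda_k$ is comparable to $\mu_k\ge\underline\mu$. By (9), for some constant $b>0$,

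$$2b\le\frac{\tilde m\lambda_k\|g_k\|}{\beta_2+\lambda_k}\le\lambda_k\|s^k\|\le2\beta_1.$$

Hence $\|s^k\|$ is comparable to $1/\mu_k$, and $\Delta_k\ge b\|s^k\|$. Convexity gives $f(x+s)-m(s)\le(g(x+s)-g)^Ts$, so by (3),

$$1-\rho_k\le\|g(x^k+s^k)-g_k\|/b.$$

As $g$ is uniformly continuous on bounded sets, $\rho_k\ge\bar\rho$ whenever $\mu_k$ exceeds a fixed level. By (4), $\mu_k$ is bounded, and therefore $\inf_k\Delta_k>0$. Since $f$ is bounded below, only finitely many iterations can then have $\rho_k\ge\bar\rho$. Every later iteration quadruples $\mu_k$, a contradiction.

Thus $\liminf_k\|g_k\|=0$, and some cluster point is optimal. By monotonicity, $f_k\to f^*$. All cluster points are then optimal, so $g_k\to0$. $\square$

### A.3 PROOF OF THEOREM 2

**The key inequality.** Consider an iterate $x\in N(x^*,r_1/2)$, with any $\mu\ge\underline\mu$ and any trial step size $\eta\in(0,\tilde M]$. Put $e=x-\bar x$. Since $\bar x\in N(x^*,r_1)$, (5) and (6) give $\|e\|\le\|g\|/c_1$ and $\|g-Ve\|\le L\|e\|^2$. Split $g=Ve+(g-Ve)$ in (2), and use $\|(V+\lambda I)^{-1}V\|\le1$ and $\lambda\ge\underline\mu\|g\|$. This yields

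$$\|p\|\le\|e\|+\frac{L\|e\|^2}{\lambda}\le C\|g\|,\qquad C=\frac1{c_1}+\frac{L}{\underline\mu c_1^2}.\tag{10}$$

Also $\lambda\|p\|\le\|g\|$, so $(\beta_2+\lambda)\|p\|\le(1+\beta_2C)\|g\|$. The second term of (8) and the first bound in (9) now give

$$\Delta\ge a\|g\|\|s\|,\qquad a=\frac{1-\tilde M/2}{1+\beta_2C}>0.\tag{11}$$

Neither $C$ nor $a$ depends on $\mu$.

**Acceptance.** By continuity of $g$, choose $0<R\le r_1/2$ so that $4C\|g\|\le r_1$ and $8LC^2\|g\|\le3a$ on $N(x^*,R)$. For $x$ in this ball, $\|s\|\le2C\|g\|$, so $x+s\in N(x^*,r_1)$. Integrating (6) along the step gives $f(x+s)-m(s)\le L\|s\|^3/3$. By (3) and (11),

$$1-\rho\le\frac{L\|s\|^2}{3a\|g\|}\le\frac12.\tag{12}$$

So the step lowers $f$ and is accepted, and the next multiplier is at most $\max\{\mu,\kappa\}$. Applied to the trial value $\eta=1$, this also shows that the selection rule returns $1$.

**Capture.** Let $\phi=\sqrt{f-f^*}$. Convexity gives $\phi(x)^2\le g^Te\le\|g\|^2/c_1$. By (11) and (12), for $x\in N(x^*,R)$,

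$$\phi(x)-\phi(x+s)\ge\frac{f(x)-f(x+s)}{2\phi(x)}\ge\frac{\|s\|}{A},\qquad A=\frac4{a\sqrt{c_1}}.\tag{13}$$

Hence $\Psi(x)=\|x-x^*\|+A\phi(x)$ does not increase along a step taken from $N(x^*,R)$. Choose $r>0$ so that $\Psi\le R$ on $N(x^*,r)$. If $x^K\in N(x^*,r)$, induction gives $\|x^k-x^*\|\le\Psi(x^k)\le R$ for all $k\ge K$. Summing (13) shows that the iterates converge, and their limit is optimal by Theorem 1. This proves (a).

**Rate.** For $k\ge K$ we now have $\mu_k\le\bar\mu:=\max\{\mu_K,\kappa\}$. Equation (2) gives $g+Vs=(1-\eta)g-\lambda s$. By (6) and (10),

$$\|g_{k+1}-(1-\eta^k)g_k\|\le L\|s^k\|^2+\lambda_k\|s^k\|\le(4LC^2+2C\bar\mu)\|g_k\|^2,$$

which is (7). Finally, (5) and $\|g-Ve\|\le L\|e\|^2$ give $c_1d_k\le\|g_k\|\le(\beta_2+Lr_1)d_k$. The rest of (b) and (c) follows. $\square$

**Remark 1.** The inclusion $N(x^*,r_1)\subset L(x^0)$ is used, here and in A.4, only to bound $\|V\|$ on that ball. Also, the bound $\tilde M<2$ is needed only for steps taken from $N(x^*,R)$, with Theorem 1 applied from index $K$. If $|1-\eta^k|=O(d_k)$, shrinking $R$ makes those step sizes at most $3/2$. For such step sizes and $\delta=1$, capture and the quadratic rate therefore hold for every $\tilde M$.

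### A.4 PROOF OF PROPOSITION 1

By (6), $H=\nabla g$ exists near $x^*$ and $V=H(x)$. It is $6L$-Lipschitz on $N(x^*,r_1/4)$. To see this, take $\|h\|=\|z-x\|$ and combine (6) for the pairs $(x,z+h)$, $(z,z+h)$ and $(x,z)$, which gives $\|(H(z)-H(x))h\|\le6L\|h\|^2$.

Let $G=\|g\|$ and $y=x+s$. The estimates below hold for $x$ near $x^*$, uniformly in $\mu\ge\underline\mu$ and $\eta\in(0,\tilde M]$. The derivations of (10) and (11) now give, for some $a>0$,

$$\|p\|=O(G^{2-\delta}),\qquad \Delta\ge aG^\delta\|s\|.$$

We claim that

$$\|g(y)-g-Vs\|=O(G\|s\|),\qquad f(y)-m(s)\le O(G^2\|s\|).\tag{14}$$

If $\|s\|\le G$, this follows from (6) and its integral. Otherwise, put $e'=y-\bar y$ and $w=\bar y-\bar x$. Then $e+s=e'+w$, and both $e'$ and $w$ are $O(\|s\|)$. Since $\mathcal X$ is convex, $g$ vanishes on $[\bar x,\bar y]$. Hence $H(\bar x)w=0$, and so $Vw=O(G\|s\|)$.

We have $H=V+O(G)$ on $[\bar x,x]$ and $H=V+O(\|s\|)$ on $[\bar y,y]$. Taylor's formula therefore gives

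$$\begin{aligned}g&=Ve+O(G^2),& f(x)-f^*&=\tfrac12e^TVe+O(G^3),\\ g(y)&=Ve'+O(\|s\|\|e'\|),& f(y)-f^*&=\tfrac12e'^TVe'+O(\|s\|\|e'\|^2).\end{aligned}$$

The left column yields $g(y)-g-Vs=O(\|s\|(G+\|e'\|))$. Now $\|g+Vs\|\le3G$, $c_1\|e'\|\le\|g(y)\|$, and $\|s\|\to0$ as $x\to x^*$. It follows that $\|e'\|=O(G)$, which proves the first half of (14).

For the second half, use $w^TVw\ge0$ and $e'^TVw=O(G^2\|s\|)$:

$$m(s)-f^*=\tfrac12(e'+w)^TV(e'+w)+O(G^2\|s\|)\ge f(y)-f^*-O(G^2\|s\|).$$

By (14), $1-\rho\le O(G^{2-\delta})\le1/2$ near $x^*$. This gives acceptance, the bound on the next multiplier, and the selection of unit steps, as in A.3. With $\phi=(f-f^*)^{1-\delta/2}$, concavity of the power and $f(x)-f^*\le G^2/c_1$ give

$$\phi(x)-\phi(y)\ge\Big(1-\frac\delta2\Big)\frac{f(x)-f(y)}{(f(x)-f^*)^{\delta/2}}\ge\Big(1-\frac\delta2\Big)\frac{a\,c_1^{\delta/2}}2\|s\|.$$

This is (13) with a different constant, so capture and convergence follow as before. Since $\mu_k\le\bar\mu$ for $k\ge K$, (14) finally gives

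$$\|g_{k+1}-(1-\eta^k)g_k\|\le\lambda_k\|s^k\|+O(\|g_k\|\|s^k\|)=O(\|g_k\|^{3-\delta}).$$

As $\|g_k\|$ is comparable to $d_k$, unit steps give $d_{k+1}=O(d_k^{3-\delta})$. $\square$
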